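# Long time behaviour of first order quantization filters: a universal breakdown probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sellami's first order schemes improve the quantization based filter on a fixed horizon. We determine what they do on an unbounded horizon, for stationary hidden Markov models with a mixing signal. Suppose that a first order scheme does beat the zero order scheme in computing likelihoods on fixed horizons. Then the probability that its normalizing constant is nonpositive at some date does not vanish as the grid is refined. It tends to $e^{-2}\approx 0.135$, whatever the model and the dimension, and the rescaled date of this breakdown has an inverse Gaussian limit law. On a fixed fine grid, the first order filter almost surely merges with the zero order one in the long run. A different normalization of the same computed quantities removes both defects.

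**Key words:** Quantization, nonlinear filtering, stationary quantizer, first order scheme, stability in time, first passage time.

## 1 Introduction

The quantization method of Pagès and Pham [14] approximates a nonlinear filter by the filter of a Markov chain living on a grid of $N$ points. The error bound for this *zero order scheme* is proportional to the quantization error $h$, which is of order $N^{-1/d}$ for optimal grids. Following an idea of Bally, Pagès and Printems [2], Sellami [16] added gradient corrections. This gave two *first order schemes*, A and B, whose error bounds are quadratic in the quantization error.

The constants in these bounds grow exponentially with the horizon, and stability in time is only examined numerically in [16, §6.3]. Later analyses of grid filters [8, 15] concern zero order schemes. The time-uniform perturbation theory of filters, from [12] to the recent [5], deals with approximations by probability measures. A first order filter is a signed functional, and nothing forces its normalizing constant to be positive. We therefore ask: **if a first order scheme is left running, what is the probability that this constant ever loses its sign?**

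One would expect a probability that tends to zero with $h$. We prove that, when the correction achieves its purpose on fixed horizons, the probability tends to $e^{-2}$.

The reason lies in a particular choice made in [16, Remark 3.1]: the gradients are estimated from *zero order* values. The corrections of successive dates are then added rather than compounded. So the first order likelihood is the zero order likelihood multiplied by $1+S_n$, where $S_n$ is a sum of small terms. If the correction is accurate, $S_n$ behaves like the score of the quantized model in the direction of the true model. Under the true law such a score has mean equal to its variance, as in Le Cam's third lemma [17]. Thus $1+S_n$ looks like $1+t+W_t$ for a Brownian motion $W$, and this process hits zero with probability $e^{-2}$.

The closest work we know outside quantization concerns expansions of the Kallianpur–Striebel formula in a small model parameter. They are justified on fixed horizons in [9], and a loss of accuracy on long horizons is observed numerically in [10]. We know of no earlier limit law for such a failure. Our stability estimates use standard tools: the Hilbert metric [1, 3, 12], and the forgetting of tangent filters [11] written with backward kernels [4]. We assume a uniformly mixing signal, which excludes the Gaussian autoregressions used in the experiments of [16].

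Section 2 recalls the schemes and states the assumptions. Section 3 gives a forward expression of the schemes and time-uniform estimates. Section 4 proves the limit law, and Section 5 draws the consequences for the normalized filter. Section 6 gives examples, including random walks on the torus with optimal quantizers in any dimension.

**Notations.** $\mathrm D$ is the gradient and $\|u\|=\|u\|_\infty+\|\mathrm Du\|_\infty+[\mathrm Du]_{Lip}$. For a linear functional $T$ we set $\|T\|_*=\sup_{\|f\|\le1}|Tf|$. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $\operatorname{osc}u=\sup u-\inf u$. The constants $C<\infty$ and $\rho<1$ may change from line to line. They depend neither on the date nor on the quantizer.

## 2 Preliminaries

### 2.1 The model

The signal $(X_k)$ is a stationary Markov chain on a closed convex set $\mathcal X\subset\mathbb R^d$. It has transition $P$ and an invariant law $\mu$ with finite second moment. Given the signal, the observations $Y_k$ are independent with laws $g(X_k,y)\lambda(dy)$, where $\lambda$ is the law of $Y_1$. We write $g_k=g(\cdot,Y_k)$ and $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$. The following two assumptions hold throughout.

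**H1** *$P(x,dx')=p_{x'}(x)\mu(dx')$, where $p_{x'}\ge\varepsilon$ and $\|p_{x'}\|\le1/\varepsilon$ for some $\varepsilon\in(0,1)$ and all $x'$.*

**H2** *There is a function $\Lambda\ge1$, with all moments finite under $\lambda$, such that $g(\cdot,y)\ge1/\Lambda(y)$ and $\|g(\cdot,y)\|\le\Lambda(y)$.*

By invariance of $\mu$ we may take $\mu(p_{x'})=1$ for all $x'$. We set $P^*u(x')=\mu(up_{x'})$. Assumption H2 allows a bounded sensor with two bounded derivatives in additive Gaussian noise.

For scheme B only, we also assume:

**H3** *$X_{k+1}=F(X_k,U_{k+1})$ with iid innovations $U_k$, where $F$ is differentiable in $x$ and $|\partial_xF|\le K<1$.*

We then set $QV(x)=\mathbb E[\partial_xF(x,U_1)^\top V(F(x,U_1))]$, so that $\mathrm DP\varphi=Q\mathrm D\varphi$ and $|QV|\le KP|V|$. By duality, the adjoint of $Q$ in $L^2(\mu)$ satisfies $|Q^*V|\le KP^*|V|$ almost everywhere.

The unnormalized filter is $\pi_nf=\mu(g_1P(g_2\cdots P(g_nf)))$, and the filter is $\Pi_nf=\pi_nf/\pi_n\mathbf 1$. The mass $\pi_n\mathbf 1$ is the density of $(Y_1,\dots,Y_n)$ with respect to $\lambda^{\otimes n}$.

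### 2.2 Quantization filtering schemes

A quantizer $x\mapsto\hat x$ is constant on each cell of a partition of $\mathcal X$ into $N$ cells of positive mass. Put
$$\Delta(x)=x-\hat x,\qquad h^2=\mu(|\Delta|^2),\qquad \hat u(x)=u(\hat x),$$
and let $\mathsf Mu$ be the $\mu$-average of $u$ on each cell. All quantizers are *stationary*, that is, $\mathsf M\Delta=0$. Quadratic optimal quantizers have this property [7]. We consider a sequence of quantizers with $h=h_N\to0$, and take $N$ large when needed.

Fix $n$ and a function $f$ with $\|f\|<\infty$. The schemes start from $R_n^0=R_n^1=\widehat{g_nf}$ and $V_n=\widehat{\mathrm D(g_nf)}$. For $k<n$,
$$
\begin{aligned}
R^0_k&=\hat g_k\,\mathsf MPR^0_{k+1},\\
R^1_k&=\hat g_k\,\mathsf MP\big(R^1_{k+1}+\langle V_{k+1},\Delta\rangle\big),\\
V_k&=\widehat{\mathrm Dg_k}\,\mathsf MPR^0_{k+1}+\hat g_k\times
\begin{cases}\mathsf M\,\mathrm DPR^0_{k+1}&\text{(scheme A)},\\ \mathsf M\,QV_{k+1}&\text{(scheme B)}.\end{cases}
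\end{aligned}\tag{2.1}
$$
The estimators of order $i=0,1$ are $\pi^i_nf=\mu(R_1^i)$ and $\Pi^i_nf=\pi_n^if/\pi_n^i\mathbf 1$. These are the schemes (2.10), (4.3) and (3.5) of [16], where $\mathrm DP$ is evaluated by an integration by parts.

The mass $\pi^0_n\mathbf 1$ is the likelihood of a stationary hidden Markov model on the grid. We call $\mathbb P^0$ the law of the observations in that model.

### 2.3 The gain assumption

We measure errors on the likelihood at a fixed horizon $m$:
$$e^i_N(m)=\int|\pi^i_m\mathbf 1-\pi_m\mathbf 1|\,d\lambda^{\otimes m},\qquad \delta_N(m)=\int|\pi^1_m\mathbf 1-\pi^0_m\mathbf 1|\,d\lambda^{\otimes m}.$$
The next assumption says that there is an error to correct, and that the first order scheme removes its leading part.

**H4** *For some $m_0$, $\liminf_N e_N^0(m_0)/h_N^2>0$, and $e^1_N(m)=o(e^0_N(m_0))$ for every fixed $m$.*

It implies the following weaker condition, which only says that the correction is visible at order $h^2$.

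**H4'** *For some $m_0$, $\liminf_N\delta_N(m_0)/h_N^2>0$.*

## 3 Forward expression and time-uniform estimates

### 3.1 Forward expression

Define the quantized and the true predictors by $a_1=\eta_1=1$ and
$$c_n=\mu(a_n\hat g_n),\quad a_{n+1}=\frac{P^*(\hat g_n\mathsf Ma_n)}{c_n},\qquad c^*_n=\mu(\eta_ng_n),\quad \eta_{n+1}=\frac{P^*(g_n\eta_n)}{c_n^*}.$$
The functions $a_n,\eta_n$ are probability densities with values in $[\varepsilon,1/\varepsilon]$. We have $\pi_n^0\mathbf 1=c_1\cdots c_n$ and $\pi_n\mathbf 1=c_1^*\cdots c_n^*$.

The schemes act on pairs $(R,V)$ of functions that are constant on cells, such as
$$j\varphi=(\hat\varphi,\widehat{\mathrm D\varphi}),\qquad J_nu=\big(\hat g_n\mathsf Mu,\ \widehat{\mathrm Dg_n}\,\mathsf Mu+\hat g_n\mathsf M\mathrm Du\big).$$
On such pairs define
$$\tau_n(R,V)=\mu\big(a_n(t_nR+\langle V,\Delta\rangle)\big)+\mu\langle z_n,QV-\mathrm DPR\rangle,\tag{3.1}$$
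where $t_1=0$, $z_1=0$ and
$$s_n=\frac{\tau_n(J_n\mathbf 1)}{c_n},\qquad s_n+t_{n+1}(x')=\frac{\tau_n(J_np_{x'})}{c_na_{n+1}(x')},\qquad z_{n+1}=\frac{\hat g_n\mathsf M(a_n\Delta+Q^*z_n)}{c_n}.\tag{3.2}$$
For scheme A we set $z_n=0$ instead, and drop all terms containing $Q$. Finally, let
$$S_n=s_1+\dots+s_n,\qquad T_nf=\tau_n\big(j(g_n(f-\Pi_n^0f))\big)/c_n.$$

**Proposition 3.1** *For both schemes, $\pi_n^1f=\pi_n^0\mathbf 1\,[(1+S_n)\Pi_n^0f+T_nf]$. Hence*
$$\pi^1_n\mathbf 1=(1+S_n)\,\pi^0_n\mathbf 1,\qquad \Pi^1_n=\Pi^0_n+\frac{T_n}{1+S_n}\quad\text{if }S_n\ne-1.\tag{3.3}$$
*Moreover $\mu(a_nt_n)=0$, and $(S_n)$ is a centered martingale under $\mathbb P^0$.*

**Proof.** Integrating the middle equation of (3.2) against $a_{k+1}R\,d\mu$ gives
$$\tau_k(J_kPR)=c_k\,\mu\big(a_{k+1}(s_k+t_{k+1})R\big).\tag{3.4}$$
The choice $R=\mathbf 1$ shows that $\mu(a_{k+1}t_{k+1})=0$. Put
$$I_k=\mu(a_kR_k^1)+S_{k-1}\mu(a_kR_k^0)+\tau_k(R^0_k,V_k).$$
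Stationarity of the quantizer gives $\tau_1=0$, so $I_1=\pi^1_nf$.

By (2.1), $(R_k^0,V_k)=J_kPR^0_{k+1}+(0,\hat g_k\mathsf M\psi)$, where $\psi=0$ for scheme A and $\psi=QV_{k+1}-\mathrm DPR^0_{k+1}$ for scheme B. We also have
$$\tau_k(0,\hat g_k\mathsf M\psi)=c_k\,\mu\langle z_{k+1},\psi\rangle,\qquad \mu(a_k\hat g_k\mathsf MPu)=c_k\,\mu(a_{k+1}u).$$
Together with (3.4), this yields $I_k=c_kI_{k+1}$. Since $I_n=c_n[(1+S_n)\Pi_n^0f+T_nf]$, the formula follows.

Finally, $\tau_n$ does not depend on $y_n$, and $\int J_n\mathbf 1\,\lambda(dy_n)=(\mathbf 1,0)$. Therefore
$$\mathbb E^0[s_n|\mathcal F_{n-1}]=\int s_nc_n\,\lambda(dy_n)=\tau_n(\mathbf 1,0)=0.\qquad\square$$

### 3.2 Error bounds

Let $\xi_n=\xi_n(Y_1,\dots,Y_n)$ take values in a normed space. Functions carry the supremum norm unless stated otherwise. We write $\xi_n=O(b)$ if $\sup_n\|\xi_n\|_q\le C_qb$ for every $q<\infty$, under both $\mathbb P$ and $\mathbb P^0$. We write $\xi_n=O_{\rm f}(b)$ if, in addition, the sequence forgets its past:
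$$\|\xi_n-\xi_\ell(Y_{n-\ell+1},\dots,Y_n)\|_q\le C_q\,b\,\rho^\ell,\qquad 1\le \ell\le n.$$

Under $\mathbb P^0$ the density of $Y_n$ is at most $\Lambda$. So any function of $Y_n$ bounded by $b$ times a power of $\Lambda(Y_n)$ is $O_{\rm f}(b)$. By Hölder's inequality, $O_{\rm f}(b)\,O_{\rm f}(b')=O_{\rm f}(bb')$. The reciprocal of an $O_{\rm f}(1)$ sequence is $O_{\rm f}(1)$ as soon as it is $O(1)$.

Set $r_n=c_n^*/c_n-1$ and $\zeta_n=\eta_n/a_n-1$.

**Proposition 3.2** *For both schemes,*
$$s_n=O_{\rm f}(h),\quad r_n-s_n=O_{\rm f}(h^2),\quad \|T_n\|_*=O(h),\quad\|\Pi_n-\Pi_n^0-T_n\|_*=O(h^2).$$
*If $\Lambda$ is bounded, these bounds also hold with $q=\infty$.*

We need two lemmas.

**Lemma 3.1** *The sequences $a_n$ and $\eta_n$ are $O_{\rm f}(1)$. The sequences $\zeta_n$ and $r_n$ are both $O_{\rm f}(1)$ and $O(h)$.*

**Proof.** Let $H(u,v)=\operatorname{osc}\log(u/v)$. By Birkhoff's theorem [3], positive linear maps do not increase $H$, and a kernel with values in $[\varepsilon,1/\varepsilon]$ contracts it by the factor $(1-\varepsilon^2)/(1+\varepsilon^2)$. For probability densities with values in $[\varepsilon,1/\varepsilon]$, we have $\|u-v\|_\infty\le CH(u,v)$. This proves the first claim. Since $c_n,c_n^*\in[1/\Lambda(Y_n),\Lambda(Y_n)]$, it follows that $\zeta_n$ and $r_n$ are $O_{\rm f}(1)$.

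The quantities $\mu(\eta_ng_np_{x'})$ and $\mu(\eta_n\hat g_n\mathsf Mp_{x'})$ are at least $\varepsilon/\Lambda(Y_n)$, and differ by at most $Ch\Lambda(Y_n)$. Hence
$$H(\eta_{n+1},a_{n+1})\le\rho H(\eta_n,a_n)+Ch\Lambda(Y_n)^2.$$
This gives $\zeta_n=O(h)$, and then $r_n=O(h)$. $\square$

Introduce the Markov kernel
$$B_n\psi(x')=\frac{\mu(a_n\psi\,\hat g_n\mathsf Mp_{x'})}{c_na_{n+1}(x')}.$$
By Lemma 3.1 it is $O_{\rm f}(1)$ in operator norm.

**Lemma 3.2** *Let functions $\psi_n$ and real numbers $\omega_n$ satisfy $\psi_1=0$, $\mu(a_n\psi_n)=0$ and*
$$\omega_n+\psi_{n+1}=B_n\psi_n+w_n.$$
*If $w_n$ is $O(b)$, respectively $O_{\rm f}(b)$, then so are $\psi_n$ and $\omega_n$.*

**Proof.** Each measure $B_n(x',\cdot)$ dominates $\varepsilon^2$ times the probability $a_n\hat g_n\mu/c_n$. Therefore
$$\operatorname{osc}\psi_{n+1}\le(1-\varepsilon^2)\operatorname{osc}\psi_n+2\|w_n\|_\infty.$$
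As $\|\psi_n\|_\infty\le\operatorname{osc}\psi_n$, the first claim follows.

Now mark with a prime the quantities obtained by discarding $Y_1,\dots,Y_k$. The difference $\psi_n-\psi_n'$ is $O(b)$ at date $k+1$. It satisfies the same recursion with source $(B_n-B_n')\psi_n'+w_n-w_n'$, and its mean under $a_n\mu$ is $\mu((a_n'-a_n)\psi_n')$. Source and mean have $L^q$ norms at most $C_qb\rho^{n-k}$. The same contraction gives the second claim, with a larger $\rho$. $\square$

**Proof of Proposition 3.2.**

*First order bounds.* For scheme B put $v_n=Q^*z_n/a_n$. Then
$$v_{n+1}=L_nv_n+L_n\Delta,\qquad L_n\psi=\frac{Q^*(\hat g_n\mathsf M(a_n\psi))}{c_na_{n+1}}.$$
We have $|L_n\psi|\le KB_n|\psi|$, so $L_n$ contracts $L^\infty(\mu)$ by the factor $K$. It is also $O_{\rm f}(1)$ as an operator from $L^1(\mu)$ to $L^\infty(\mu)$, so $L_n\Delta=O_{\rm f}(h)$. The argument of Lemma 3.2 gives $v_n=O_{\rm f}(h)$. Hence $z_n=O_{\rm f}(h)$ in $L^1(\mu)$.

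For both schemes, (3.2) now reads $s_n+t_{n+1}=B_nt_n+O_{\rm f}(h)$. By Lemma 3.2, $s_n$ and $t_n$ are $O_{\rm f}(h)$. Then (3.1) gives $\|T_n\|_*=O(h)$.

*Local error.* Let $\|u\|\le C$ and $\varphi=g_nu$. Let $(R,V)$ be either $j\varphi$ or $J_nu$. Then
$$\mu|\varphi-R-\langle V,\Delta\rangle|\le C\Lambda(Y_n)h^2,\qquad \mu|\varphi-R|+\mu|\mathrm D\varphi-V|\le C\Lambda(Y_n)h.\tag{3.5}$$
For $j\varphi$ this is Taylor's formula. For $J_nu$, use in addition $\mu|\mathsf Mu-\hat u|\le Ch^2$, which follows from $\mathsf M\Delta=0$, and $|V-\widehat{\mathrm D\varphi}|\le C\Lambda(Y_n)\mathsf M|\Delta|$.

For scheme B, the relation $Q\mathrm D\varphi=\mathrm DP\varphi$, together with H1 and (3.5), gives $\|QV-\mathrm DPR\|_\infty\le C\Lambda(Y_n)h$.

From (3.1) we obtain the identity
$$\mu(\eta_n\varphi)-\mu(a_nR)-\tau_n(R,V)=\mu\big(a_n(\zeta_n-t_n)R\big)+\mathrm{rem}_n,\tag{3.6}$$
where
$$\mathrm{rem}_n=\mu(a_n\zeta_n\langle V,\Delta\rangle)+\mu\big(\eta_n(\varphi-R-\langle V,\Delta\rangle)\big)-\mu\langle z_n,QV-\mathrm DPR\rangle.$$
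Each of these three terms is $O(h^2)$, uniformly in $u$.

*Second order bounds.* Take $(R,V)=J_np_{x'}$ in (3.6). Then $\mu(\eta_n\varphi)=c_na_{n+1}(1+r_n)(1+\zeta_{n+1})$ at the point $x'$. Dividing by $c_na_{n+1}$ gives
$$(r_n-s_n)+(\zeta_{n+1}-t_{n+1})=B_n(\zeta_n-t_n)+\frac{\mathrm{rem}_n}{c_na_{n+1}}-r_n\zeta_{n+1}.\tag{3.7}$$
By Lemma 3.2, $r_n-s_n$ and $\zeta_n-t_n$ are $O(h^2)$.

They are also $O_{\rm f}(1)$, hence $O_{\rm f}(h)$, because $\min(h^2,\rho^\ell)\le h\rho^{\ell/2}$. Thus $r_n$ and $\zeta_n$ are $O_{\rm f}(h)$. The source in (3.7) is therefore $O_{\rm f}(h^2)$, and a second use of Lemma 3.2 gives $r_n-s_n=O_{\rm f}(h^2)$.

Finally, take $u=f-\Pi_n^0f$ and $(R,V)=j\varphi$ in (3.6). We get $c_n^*(\Pi_nf-\Pi_n^0f)=c_nT_nf+O(h^2)$, uniformly over $\|f\|\le1$. Since $r_n$ and $\|T_n\|_*$ are $O(h)$, the last bound follows. When $\Lambda$ is bounded, every step holds with $q=\infty$. $\square$

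## 4 The breakdown probability

The *breakdown date* is
$$\nu_N=\inf\{n:\pi_n^1\mathbf 1\le0\}=\inf\{n:S_n\le-1\}.$$
Since $s_n=O_{\rm f}(h)$ and the observations are stationary, the limits $\kappa_N=\lim_n\mathbb Es_n$ and $\sigma_N=\lim_n\|s_n\|_2$ exist under $\mathbb P$, with
$$|\mathbb Es_n-\kappa_N|+\big|\|s_n\|_2-\sigma_N\big|\le Ch\rho^n.\tag{4.1}$$
Let $\theta_N=\kappa_N/\sigma_N^2$. We often drop the index $N$.

**Theorem 4.1** *Consider scheme A or scheme B.*

*(a) Under H4', we have $h_N^2/C\le\sigma_N\le Ch_N$ for large $N$, and $(\theta_N)$ is bounded. The processes $(S_{\lfloor t/\sigma_N^2\rfloor}-\theta_Nt)_{t\ge0}$ converge in law to a standard Brownian motion. For every $x>0$,*
$$\mathbb P(\exists n:\ S_n\le-x)-\exp\big(-2x\max(\theta_N,0)\big)\longrightarrow0.$$
*In particular $\liminf_N\mathbb P(\nu_N<\infty)>0$.*

*(b) Under H4, $\theta_N\to1$, so that*
$$\lim_{N\to\infty}\mathbb P\big(\pi_n^1\mathbf 1\le0\ \text{for some }n\big)=e^{-2}.$$
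*Given $\nu_N<\infty$, the law of $\sigma_N^2\nu_N$ converges to the inverse Gaussian law with density $(2\pi t^3)^{-1/2}e^{-(t-1)^2/(2t)}$.*

For optimal quantizers of an absolutely continuous law, breakdown therefore takes place on a time scale of at most $N^{4/d}$, up to a constant.

The proof uses three lemmas. Put $L=\lceil\log^2h\rceil$, so that $\rho^L$ is smaller than any power of $h$ as $h\to0$. If $\chi=O(h)$, the same is true of the probability that $|\chi|>h^{1/2}$.

**Lemma 4.1** *For every $m$, $\delta_N(m)\le C_m\sigma_N+o(h^2)$. Under H4', it follows that $\sigma_N\ge h^2/C$ and $\delta_N(m)\le C_m\sigma_N$ for large $N$.*

**Proof.** We use the Cramér–Rao argument. The signed measures
$$\pi_n^1\mathbf 1\cdot\lambda^{\otimes n}=(1+S_n)\,\mathbb P^0|_{\mathcal F_n}$$
are consistent, by the martingale property. They are also shift invariant. Indeed, by linearity, integrating out $y_1$ amounts to replacing $g_1$ by $\mathbf 1$. In that case $c_1=1$, $s_1=0$ and $(a_2,t_2,z_2)=(1,0,0)$.

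Let
$$\Phi_n=\sum_{i=0}^{n-m}\operatorname{sign}S_m(Y_{i+1},\dots,Y_{i+m}).$$
By shift invariance, $\mathbb E^0[S_n\Phi_n]=(n-m+1)\,\mathbb E^0|S_m|=(n-m+1)\,\delta_N(m)$.

Each row of the quantized transition matrix dominates $\varepsilon$ times its invariant law. So the variance of $\Phi_n$ under $\mathbb P^0$ is at most $C_mn$. Also $\mathbb E^0S_n=0$ and $\mathbb E^0S_n^2=\sum_{k\le n}\mathbb E^0s_k^2$. The Cauchy–Schwarz inequality, with $n\to\infty$, gives
$$\delta_N(m)^2\le C_m\lim_n\mathbb E^0s_n^2=C_m\mathbb E^0s_L^2+o(h^4).$$

On $\mathcal F_L$ we have $d\mathbb P/d\mathbb P^0=\prod_{k\le L}(1+r_k)$. This is at least $1/2$ on the event $\{\max_{k\le L}|r_k|\le h^{1/2}\}$, whose complement has probability smaller than any power of $h$. Hence $\mathbb E^0s_L^2\le2\mathbb Es_L^2+o(h^4)=2\sigma^2+o(h^4)$. $\square$

**Lemma 4.2** *Under H4', $|\theta_N-1|\le Ch^2/\sigma_N$. Under H4, $\theta_N\to1$.*

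**Proof.** The martingale property under $\mathbb P^0$ says that $\mathbb E[s_n/(1+r_n)|\mathcal F_{n-1}]=0$. Thus
$$d_n:=\mathbb E[s_n|\mathcal F_{n-1}]=\mathbb E\Big[\frac{s_nr_n}{1+r_n}\Big|\mathcal F_{n-1}\Big].\tag{4.2}$$
It follows that $\mathbb Es_n-\mathbb Es_n^2=\mathbb E[s_n\gamma_n]$, where
$$\gamma_n=r_n-s_n-\frac{r_n^2}{1+r_n}=O_{\rm f}(h^2).$$
Letting $n\to\infty$, we get for every $\ell$
$$|\theta-1|\le\big(\|\gamma_\ell\|_2+Ch^2\rho^\ell\big)/\sigma.$$
This proves the first claim.

Assume H4. Since $h^2/\sigma$ is bounded, it suffices to show that $\|\gamma_\ell\|_2=o(\sigma)$ for each fixed $\ell$. The variable $\gamma_\ell/\sigma$ is bounded in $L^4(\mathbb P)$, and the density $d\mathbb P/d\mathbb P^0$ on $\mathcal F_\ell$ is bounded in $L^2(\mathbb P^0)$. So it is enough that $\gamma_\ell/\sigma\to0$ in $\mathbb P^0$-probability.

By Lemma 4.1, $\mathbb E^0|S_m|\le C_m\sigma$. Hence $s_k/\sigma$ and $r_k/\sigma$ are bounded in $L^1(\mathbb P^0)$ for fixed $k$. As $r_k\to0$, every product of two or more of the $r_k$ is $o(\sigma)$ in probability.

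Under H4 we have $e_N^0(m_0)\sim\delta_N(m_0)\le C\sigma$. Therefore, for every $m$,
$$\mathbb E^0\Big|\prod_{k\le m}(1+r_k)-1-S_m\Big|=e^1_N(m)=o(\sigma).$$
Expanding the product shows that $\sum_{k\le m}(r_k-s_k)=o(\sigma)$ in probability. Taking $m=\ell$ and $m=\ell-1$ concludes the proof. $\square$

**Lemma 4.3** *Assume H4', and let $\xi_k$ be $s_k^2$ or $d_k$. Then $\|\xi_k\|_2\le3\sigma h^{1/2}$ for $k>L$. For every $n$,*
$$\Big\|\max_{k\le n}\Big|\sum_{i\le k}(\xi_i-\mathbb E\xi_i)\Big|\Big\|_2\le CL\big(h+\sigma\sqrt{nh}\big).$$

**Proof.** For $k>L$, (4.1) gives $\|s_k\|_2\le2\sigma$. If $\chi=O(h)$, splitting on the event $\{|\chi|\le h^{1/2}\}$ gives $\|s_k\chi\|_2\le3\sigma h^{1/2}$. With (4.2), this proves the first claim.

Take $\mathcal F_i$ trivial for $i\le0$. We have
$$\|\mathbb E[\xi_k|\mathcal F_{k-i}]-\mathbb E\xi_k\|_2\le C\rho^i.$$
To see this for $2\le i<k$, note that $d_k$ may be replaced by $s_k$ in the conditional expectation. Then approximate $s_k$ by a function of the last $\lfloor i/2\rfloor$ observations, and use the geometric mixing of the signal given by H1.

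We now argue as in McLeish [13]. For $k>L$ write
$$\xi_k-\mathbb E\xi_k=\sum_{i\ge0}\big(\mathbb E[\xi_k|\mathcal F_{k-i}]-\mathbb E[\xi_k|\mathcal F_{k-i-1}]\big).$$
For fixed $i$, the summands are martingale differences in $k$, with $L^2$ norms at most $C\min(\sigma h^{1/2},\rho^i)$. Apply Doob's inequality and sum over $i$. The dates $k>L$ contribute at most $CL\sigma\sqrt{nh}$, and the first $L$ dates at most $CLh$. $\square$

**Proof of Theorem 4.1.** The bounds on $\sigma_N$ and the claims on $\theta_N$ follow from Proposition 3.2 and Lemmas 4.1 and 4.2.

Let $Z_n=\sum_{k\le n}(s_k-d_k)$, a martingale under $\mathbb P$. By (4.1),
$$\Big|S_n-n\kappa-Z_n-\sum_{k\le n}(d_k-\mathbb Ed_k)\Big|\le Ch.\tag{4.3}$$
Fix $t$ and let $n=\lfloor t/\sigma^2\rfloor\le Cth^{-4}$. Lemma 4.3 and (4.1) show that $\sum_{k\le n}s_k^2\to t$ and $\sum_{k\le n}d_k^2\to0$ in probability. So the quadratic variation of $Z$ at date $n$ tends to $t$. Moreover,
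$$\big\|\max_{k\le n}|s_k-d_k|\big\|_8\le Chn^{1/8}\to0.$$
These are the two conditions of the martingale invariance principle [6, Theorem 7.1.4]. Hence $Z_{\lfloor t/\sigma^2\rfloor}$ converges, as a process, to a Brownian motion $W$. By (4.3) and Lemma 4.3, so does $S_{\lfloor t/\sigma^2\rfloor}-\theta_Nt$.

The same estimates and Doob's inequality give
$$\big\|\max_{k\le n}|S_k-k\kappa|\big\|_2\le C\sigma\sqrt n\qquad\text{for all }n\ge\sigma^{-2}.\tag{4.4}$$

Pass to a subsequence along which $\theta_N\to\theta$. For every $T$,
$$\mathbb P(\exists n\le T/\sigma^2:\ S_n\le-x)\longrightarrow\mathbb P\big(\min_{t\le T}(W_t+\theta t)\le-x\big)=\int_0^T\frac{x\,e^{-(x+\theta t)^2/(2t)}}{\sqrt{2\pi t^3}}\,dt.\tag{4.5}$$
As $T\to\infty$, the integral tends to $e^{-2x\max(\theta,0)}$. This settles the case $\theta\le0$.

If $\theta>0$, late dates are negligible. Indeed, for $T\ge1$, (4.4) gives
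$$\mathbb P(\exists n\ge T/\sigma^2:\ S_n\le0)\le\sum_{i\ge0}\mathbb P\Big(\max_{k\le2^{i+1}T/\sigma^2}|S_k-k\kappa|\ge\theta_N2^iT\Big)\le\frac C{\theta_N^2T}.$$
This proves (a). For (b), take $x=\theta=1$, and divide (4.5) by $e^{-2}$ to obtain the conditional law. $\square$

## 5 Consequences for the normalized filter

By Proposition 3.2, the right correction to $\Pi^0_n$ is $T_n$. By (3.3), the first order filter applies this correction with the random factor $1/(1+S_n)$. We count its error as infinite when $\pi_n^1\mathbf 1=0$.

**Theorem 5.1** *Consider scheme A or scheme B.*

*(a) Assume H4 and that $\Lambda$ is bounded. Then $\sup_n\|\Pi_n^0-\Pi_n\|_*\le Ch_N$ almost surely. In contrast, for every small enough fixed $\alpha>0$,*
$$\lim_{N\to\infty}\mathbb P\Big(\sup_n\|\Pi^1_n-\Pi_n\|_*>\alpha\Big)=e^{-2}.$$

*(b) Assume H4. For every large $N$, $\|\Pi^1_n-\Pi^0_n\|_*\to0$ almost surely as $n\to\infty$.*

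*(c) With or without H4, the estimator*
$$\widetilde\Pi_nf=\Pi_n^0f+\frac{\pi_n^1f-(\Pi_n^0f)\,\pi_n^1\mathbf 1}{\pi_n^0\mathbf 1}$$
*satisfies $\sup_n\mathbb E\|\widetilde\Pi_n-\Pi_n\|_*^q\le C_qh_N^{2q}$ for every $1\le q<\infty$.*

**Proof.** (a) The bound on $\Pi^0_n$ follows from Proposition 3.2.

Taking $f=1/g_n$ in (2.1) gives $\pi_n^1(1/g_n)=\pi^1_{n-1}\mathbf 1$. So at a finite date $n=\nu_N$, either $\Pi_n^1$ is undefined or $\Pi^1_n(1/g_n)<0$. But $\Pi_n(1/g_n)\ge1/\sup\Lambda$ and $\|1/g_n\|\le C$. The error at that date is therefore bounded below by a constant independent of $N$. By Theorem 4.1, the lower limit of the probability is at least $e^{-2}$.

Conversely, let $0<x<1$. If $S_n>-x$ for all $n$, then (3.3) and Proposition 3.2 bound the error by $Ch/(1-x)$ at all dates. So the upper limit is at most $e^{-2x}$. Let $x\uparrow1$.

(b) For large $N$ we have $\kappa_N>0$. By (4.4) along $n=2^i$ and the Borel–Cantelli lemma, $S_n/n\to\kappa_N$ almost surely. Also $\|T_n\|_*/n\to0$ almost surely, since $\|T_n\|_*$ has bounded second moments. Conclude with (3.3).

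(c) By Proposition 3.1, $\widetilde\Pi_n=\Pi^0_n+T_n$. Apply Proposition 3.2. $\square$

The estimator $\widetilde\Pi_n$ costs no extra recursion, because both schemes already compute $\pi_n^0$.

**Remark 5.1** Consider the variant of scheme B that uses $R^1_{k+1}$ in place of $R^0_{k+1}$ in $V_k$. It is set aside in [16, Remark 3.1], partly because of numerical instability. On fine enough grids, however, it never breaks down. Suppose that $\Lambda$ is a constant and that $\sup|\Delta|\le(1-K)^2/(4\Lambda^2)$. Take $f=\mathbf 1$ and $\Gamma=2\Lambda^2/(1-K)$. If $R^1_{k+1}>0$ and $|V_{k+1}|\le\Gamma R^1_{k+1}$, then
$$R^1_k\ge\tfrac{1+K}2\,\hat g_k\mathsf MPR^1_{k+1}>0,\qquad |V_k|\le(\Lambda^2+K\Gamma)\,\hat g_k\mathsf MPR^1_{k+1}\le\Gamma R_k^1.$$
Both conditions hold at date $n$, so the mass is positive for every $n$.

## 6 Illustrations

### 6.1 Random walks on the torus

Let $\mathcal X=[0,1]^d$, let $\mu$ be Lebesgue measure, and let $p_{x'}(x)=w(x'-x)$ for a positive, periodic, $C^2$ probability density $w$. Assume that $g$ satisfies H2 and that $g(\cdot,y)$ is periodic and $C^3$, with derivatives up to order three bounded by $\Lambda(y)$.

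Phase tracking is an example: a Brownian phase observed through $(\cos2\pi X_k,\sin2\pi X_k)$ plus Gaussian noise.

**Proposition 6.1** *Suppose that the observations are not independent. Then scheme A satisfies H4 for quadratic optimal quantizers and for cubic midpoint grids. Its breakdown probability therefore tends to $e^{-2}$.*

**Proof.** *Isotropy of the error.* We claim that $\sup|\Delta|\to0$ and that
$$h^{-2}\Delta\Delta^\top dx\longrightarrow d^{-1}I_d\,dx\quad\text{weakly}.\tag{6.1}$$
This is clear for cubic grids. For optimal quantizers, $\sup|\Delta|\to0$ because $|\Delta|$ is the distance to the grid and $h\to0$. For (6.1) we localize the argument given for lattices by Zamir and Feder [18].

We use two facts from [7, Theorems 6.2 and 7.5]. First, the optimal $N$-point distortion of the uniform law on a parallelepiped of volume $v$ is asymptotic to $J(v/N)^{2/d}$, where $J>0$ depends only on $d$. Second, the points of optimal quantizers of the cube become equidistributed.

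Cut $\mathcal X$ into equal cubes $E$ of volume $v$. At most $(v+o(1))N$ cells meet a given $E$. For a matrix $A$ of determinant one, the first fact applied to $AE$ gives
$$\int_E|A\Delta|^2dx\ge(1+o(1))\,vh^2.$$
Minimizing over $A$, every limit point $\Sigma_E$ of $(vh^2)^{-1}\int_E\Delta\Delta^\top dx$ satisfies
$$\operatorname{tr}\Sigma_E\ge d(\det\Sigma_E)^{1/d}\ge1.$$
The traces average to one over the cubes. So both inequalities are equalities, and $\Sigma_E=I_d/d$. This proves (6.1).

*Expansion at a fixed horizon.* Fix $m$ and $y_1,\dots,y_m$, and take $f=\mathbf 1$. Put
$$A_k=c_1^*\cdots c_{k-1}^*\eta_k,\quad A_k^0=c_1\cdots c_{k-1}a_k,\quad u_k=PR^0_{k+1},\quad\beta_k=P(g_{k+1}\beta_{k+1}),$$
with $u_m=\beta_m=1$. Telescoping gives
$$\pi^1_m\mathbf 1-\pi^0_m\mathbf 1=\sum_{k\le m}\mu(A_k^0\langle V_k,\Delta\rangle),\qquad \pi_m\mathbf 1-\pi^0_m\mathbf 1=\sum_{k\le m}\mu\big(A_k(g_ku_k-\hat g_k\mathsf Mu_k)\big).$$
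As $N\to\infty$, $A_k^0\to A_k$ and $u_k\to\beta_k$ in $C^2$, and $V_k\to\mathrm D(g_k\beta_k)$ uniformly.

We drop the index $k$ and write $\nabla^2$ for the Laplacian. By stationarity of the quantizer, a term of the first sum equals $\mu((A^0-\widehat{A^0})\langle V,\Delta\rangle)$. A term of the second sum equals
$$\mu\big((A-\hat A)\hat g(u-\mathsf Mu)\big)+\mu\big((Au-\widehat{Au})\langle\widehat{\mathrm Dg},\Delta\rangle\big)+\mu\big(Au(g-\hat g-\langle\widehat{\mathrm Dg},\Delta\rangle)\big).$$
Multiply both by $d/h^2$. By Taylor's formula and (6.1), they converge respectively to
$$\int\langle\mathrm DA,\mathrm D(g\beta)\rangle\qquad\text{and}\qquad\int\Big(g\langle\mathrm DA,\mathrm D\beta\rangle+\langle\mathrm D(A\beta),\mathrm Dg\rangle+\tfrac12A\beta\nabla^2g\Big).\tag{6.2}$$
The second limit minus the first is
$$\tfrac12\int A_k\big(\nabla^2(g_k\beta_k)-g_k\nabla^2\beta_k\big).$$
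Since $P$ commutes with $\nabla^2$, we have $\int A_kg_k\nabla^2\beta_k=\int A_{k+1}\nabla^2(g_{k+1}\beta_{k+1})$ for $k<m$. So these differences telescope. Their sum is zero, because $A_1=\beta_m=1$.

All terms, divided by $h^2$, are bounded by a polynomial in the $\Lambda(y_k)$. Dominated convergence yields $e_N^1(m)=o(h^2)$.

*Non-degeneracy.* For a bounded real function $\phi$, let $G=\int\phi(y)g(\cdot,y)\lambda(dy)$. Take $m=l+1$ with $l\ge1$, and integrate $(d/h^2)(\pi_m^1\mathbf 1-\pi_m^0\mathbf 1)$ against $\phi(y_1)\phi(y_m)$. In the first limit of (6.2), this replaces $g_1$ and $g_m$ by $G$, and the other $g_k$ by $\mathbf 1$. The sum over $k$ becomes
$$l\int\langle\mathrm DG,\mathrm DP^lG\rangle=4\pi^2l\sum_{\xi\in\mathbb Z^d}|\xi|^2|G_\xi|^2w_\xi^l,$$
where $G_\xi$ are the Fourier coefficients of $G$, and $w_\xi$ the eigenvalues of $P$.

Suppose that this vanishes for all $l\ge1$. Since $w_\xi\to0$, the function
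$$z\mapsto\sum_\xi|\xi|^2|G_\xi|^2\frac{zw_\xi}{1-zw_\xi}$$
is meromorphic, and it then vanishes identically. Its weights are nonnegative, so its poles cannot cancel. Hence $G_\xi w_\xi=0$ for all $\xi\ne0$, and $PG$ is constant.

If this held for every $\phi$, the observations would be independent. So $\liminf\delta_N(m_0)/h^2>0$ for some $m_0$. Together with $e_N^1(m)=o(h^2)$, this gives H4. $\square$

### 6.2 Models where the zero order rate is worse than $h^2$

By Proposition 3.2, every model satisfies
$$e_N^1(m)=\mathbb E^0\Big|\prod_{k\le m}(1+r_k)-1-S_m\Big|\le C_mh^2.$$
So H4 holds, for either scheme, as soon as $e^0_N(m_0)/h_N^2\to\infty$ for a single horizon $m_0$.

Here is an example on $[0,1]$ with $\mu$ uniform. Fix $0<\alpha<1$ and put $b_i=(1-2^{-\alpha})2^{-\alpha i}$. Let
$$b(x')=\sum_{i\ge0}b_i\sin(2\pi2^ix'),\qquad p_{x'}(x)=1+(x-\tfrac12)b(x'),\qquad g(x,y)=1+y(x-\tfrac12),\quad y=\pm1.$$
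Take the optimal (midpoint) grid with $N=2^l$. Then $h^2=1/(12N^2)$, and $\Delta$ has the Fourier series $-(\pi N)^{-1}\sum_{k\ge1}k^{-1}\sin(2\pi kNx)$. For both schemes,
$$\pi_2^1\mathbf 1-\pi_2^0\mathbf 1=y_1y_2\big(\tfrac1{12}-h^2\big)\int b\Delta,\qquad \int b\Delta=-\frac1{2\pi N}\sum_{i\ge0}2^{-i}b_{l+i}.$$
Thus $e_N^0(2)$ is of order $N^{-1-\alpha}$, and H4 holds.

Assumption H3 holds too. Draw $i$ with probability $b_i$, and draw $U$ uniformly. Let $F$ be the solution $z\in[0,1]$ of
$$z+(x-\tfrac12)\frac{1-\cos(2\pi2^iz)}{2\pi2^i}=U.$$
This samples from $P(x,\cdot)$, and $|\partial_xF|\le2/\pi$. So both schemes break down with limiting probability $e^{-2}$.

### 6.3 A correction that removes only half of the error

Assumption H4' alone does not give the constant $e^{-2}$. Let $\mu$ be uniform on $[-1,1]^2$, with square midpoint grids, and
$$p_{x'}(x)=1+\tfrac12x_1x_2',\qquad g(x,y)=1+\tfrac14y(x_1+x_2),\quad y=\pm1.$$
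Define $q_1(\chi)=1$ and $q_{n+1}(\chi)=1+\chi y_ny_{n+1}/q_n(\chi)$. Put $v=1/3$ and $\hat v=v-h^2/2$.

The functions $\eta_n$, $a_n$ and $a_nt_n$ are affine in $x_2$ and do not depend on $x_1$. For scheme A, the recursions of Section 3.1 reduce to
$$c_n^*=q_n(v^2/32),\qquad c_n=q_n(\hat v^2/32),\qquad s_n=\frac{\hat vh^2}{64}\,(\log q_n)'(\hat v^2/32).$$
For $0\le\chi\le1/288$ the recursion for $q_n$ is a contraction near $1$, so its first two derivatives are bounded uniformly in $n$. Since $(v^2-\hat v^2)/32=\hat vh^2/32+O(h^4)$, we get $r_n=2s_n+O(h^4)$.

Assumption H4' holds with $m_0=2$, and (4.2) gives $\theta_N\to2$. By Theorem 4.1(a), the breakdown probability tends to $e^{-4}$.
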